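# Message Passing at the Degrees-of-Freedom Limit for Compressive Robust PCA with Column Outliers: Algorithm Design and Asymptotic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive robust principal component analysis (CRPCA) concerns a matrix $X=L+S$ observed through few linear measurements. We treat the case where $L$ has rank at most $r$ and $S$ is supported on $k$ unknown columns, with $r$, $k$ and both dimensions growing proportionally. Such $n_1\times n_2$ matrices have $d=r(n_1+n_2-k-r)+kn_1$ degrees of freedom. We give a polynomial-time algorithm that recovers $X$ to any fixed accuracy from $(1+\varepsilon)d$ Gaussian measurements in three settings:

- **(A)** $L$ and $S$ are arbitrary, and the rank and outlier fractions are below a constant that depends on the aspect ratio.
- **(B)** $S$ is arbitrary, and the clean columns obey an explicit leverage bound.
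- **(C)** $L$ has i.i.d. Gaussian columns with bounded covariance, $S$ is independent of $L$, and the fractions are unrestricted.

Under noise, the error is asymptotically at most that of least squares on a known $d$-dimensional subspace, up to an arbitrarily small term. In setting (A), no estimator improves either this noise sensitivity or the threshold for stable recovery. The proof combines a method for locating nested low-rank sets of columns from a small share of the measurements with a denoising inequality for such sets.

## I. Introduction

Data matrices are often close to low rank, apart from a part that is grossly corrupted. Robust principal component analysis [2] models them as $X=L+S$, with $L$ of low rank and $S$ sparse. In the compressive version [3], one observes only

$$y=\mathcal A(L+S)+w, \tag{1}$$

where $\mathcal A$ is linear and $w$ is noise. The basic question is how many measurements an efficient algorithm needs.

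He, Ma and Yuan [1] designed a turbo message passing algorithm for (1) and studied its phase transition by state evolution (SE). Their transition remains visibly separated from the number of degrees of freedom. They attribute this gap to the unknown support of $S$.

We ask whether an unknown support must cost measurements. We study outliers that occupy whole columns, such as corrupted frames or foreign samples [4], [5]. In this model the support has little entropy, but it presents a computational obstacle: finding the largest set of columns of a given rank is NP-hard [6]. Ignoring the support is also expensive. Treating $X$ as a matrix of rank $r+k$ adds $k(n_2-k-r)$ parameters, and allows no compression once $r+k\ge n_1$.

Our contributions are as follows.

- **Contribution 1** *(Locating structure before recovery).* Weighted ridge leverage scores of the noiseless matrix can be estimated from any fixed positive fraction of the measurements. In settings (A)–(C), they yield two nested sets of columns that can replace the unknown clean set.
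- **Contribution 2** *(Transfer function).* We prove a finite-size risk bound for a low-rank denoiser, with a remainder that records weak singular values. For nested sets of sufficiently small rank fraction, a mixture of two such denoisers does as well as if a set of the interpolated size and rank were known.
- **Contribution 3** *(Convergence).* In settings (A)–(C), the algorithm succeeds at every sampling ratio above the degrees of freedom. A converse shows that the threshold and noise sensitivity are optimal in setting (A).

The object recovered is $X$, since its decomposition need not be unique. Corollary 1 gives a condition under which the outlier columns are also identified. The entrywise-sparse model of [1] is not covered.

### A. Prior Work Related to Contribution 1

Outlier pursuit [4] and its adaptive compressive version [5] require incoherence and $k=O(n_2/r)$. At proportional rank, their guarantees all have a bounded number of outliers. For fully observed points in general position, Hardt and Moitra [7] find the subspace when the clean fraction exceeds $r/n_1$, and give evidence of hardness below that value. Lerman and Zhang [8] establish the corresponding transition for Tyler's estimator.

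We borrow several ideas. Rescaling columns to balance their leverage comes from [7], [9], and the resulting level sets resemble the principal partition of a polymatroid [10]. Ridge leverage scores appear in [11], and iterative filtering is standard in robust statistics [12]. Unbiased products were used to estimate spectral moments in [13].

### B. Prior Work Related to Contribution 2

Donoho and Gavish [14] showed that the minimax risk of low-rank denoising is asymptotically at least the parameter count. For rotationally invariant signals, He et al. [15] proved that the ratio of the optimal spectral mean square error (MSE) to the noise variance decreases with that variance. The leading term of our single-block bound therefore agrees with existing theory. What we need in addition is its remainder and the inequality for two overlapping blocks. Our proof applies the exponential weights of Leung and Barron [16] on a Grassmannian.

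### C. Prior Work Related to Contribution 3

Compressive principal component pursuit [3] is optimal up to logarithmic factors under incoherence. The link between denoising risk and message passing thresholds was developed in [17]. Without outliers, Romanov and Gavish [18] observed transitions near the parameter count. We use the SE theorem of Berthier, Montanari and Nguyen [19]. We know of no earlier efficient method that provably reaches the parameter count with a positive fraction of adversarial columns.

### D. Organization and Notations

Section II describes the algorithm, Section III analyzes its modules, and Section IV states and proves the recovery theorem. The remaining proofs are in the appendices.

The columns of $M$ indexed by $T$ form $M_T$. A matrix defined on some columns is padded with zeros when needed. We write $\|M\|$ for the operator norm, $\sigma_i(M)$ for the singular values, and $u(T)=\sum_{j\in T}u_j$. The matrix $Z$ has i.i.d. $\mathcal N(0,1)$ entries, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and do not depend on the dimensions.

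## II. Message Passing for CRPCA with Column Outliers

### A. System Model

Put $n=n_1n_2$ and $s=n_2-k$. The $m\times n$ matrix of $\mathcal A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. They are independent of each other and of $X$. We take the limit

$$\frac mn\to\alpha,\qquad \frac{n_1}{n_2}\to\beta,\qquad \frac r{n_1}\to\gamma,\qquad \frac k{n_2}\to\rho,$$

where $\alpha,\beta>0$, $\gamma,\rho\in(0,1)$ and $\rho+\beta\gamma<1$. The last condition says that the clean columns outnumber the rank. All these parameters are known.

Let $\mathcal X$ consist of the matrices with $\|X\|_F^2\le n$ and $\operatorname{rank}X_{\mathcal I}\le r$ for some set $\mathcal I$ of $s$ *clean* columns. Define

$$\kappa(s',r')=(n_1-r')(s'-r'),\qquad d=n-\kappa(s,r),$$

$$\alpha_*=\lim d/n=1-(1-\gamma)(1-\rho-\beta\gamma).$$

**Assumption 1.** One of the following holds, and the algorithm is told which.

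- **(A)** $X\in\mathcal X$ is arbitrary and $\gamma+\rho\le c_0(\beta)$, where $c_0(\beta)>0$ is fixed in Section III-A.
- **(B)** $X\in\mathcal X$, and the diagonal entries of the projector onto the row space of $X_{\mathcal I}$ are at most $\mu+o(1)$. Here $\mu\in(0,1)$ is known and satisfies
$$(1-\mu)\big(\beta(1-\gamma)-\mu\rho\big)\ge\mu(1-\rho-\beta\gamma). \tag{2}$$
- **(C)** The columns of $L$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown, has rank at most $r$, and has norm below a known constant. The matrix $S$ is deterministic with at most $k$ nonzero columns, and $\|L+S\|_F^2\le n$ w.h.p.

**Remark 1.** Suppose $L$ has a uniformly random $r$-dimensional row space, independent of the outlier positions. Then one may take $\mu=\beta\gamma/(1-\rho)$, and (2) becomes
$$\gamma\le\frac{1-\rho}{2-\rho}.$$
The outlier values may depend on $L$. For square matrices with half the columns corrupted, this allows rank $n_1/3$. Setting (C) includes the products of Gaussian factors used in [1], after conditioning on the left factor.

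### B. Details for the Score Module

Let $\bar X=X/\sqrt{n_2}$, with columns $x_j$. For $\omega\in[0,1]^{n_2}$ and $\lambda>0$, define

$$\ell_j(\omega)=\omega_jx_j^T\Big(\lambda I+\sum_i\omega_ix_ix_i^T\Big)^{-1}x_j. \tag{3}$$

The scores of a set of columns sum to at most its rank. In particular,

$$\sum_{j\in\mathcal I}\ell_j(\omega)\le r\quad\text{for every }\omega. \tag{4}$$

**Lemma 1 (Score estimation).** Fix $\lambda,\delta,\zeta>0$ and a number of queries. Using at most $\zeta n$ measurements, one can answer adaptive queries $\omega$ with vectors $\hat\ell(\omega)\in[0,1]^{n_2}$ such that, w.h.p.,
$$\|\hat\ell(\omega)-\ell(\omega)\|_1\le\delta n_2$$
for all queries. This holds uniformly over $\|X\|_F^2\le n$.

*Proof.* See Appendix A.1. Only the processing is adaptive; the operator $\mathcal A$ is fixed.

### C. Details for the Support Module

This module returns sets $T_1\subseteq T_2$ and a weight $\theta\in[0,1]$. It uses a small constant $\eta$, with $1/\eta$ an integer.

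**Balancing, for setting (A).**

1. Choose a large constant $K$ and put $\lambda=e^{-2K}$. Starting from $u=0$, repeat the following update a bounded number of times, with the exponential taken entrywise:
$$u\leftarrow\frac{Ku+\hat\ell(e^{-Ku})}{K+1}. \tag{5}$$
2. Let $z$ be the $s$-th smallest entry of $u$. Choose $z_1\in\{z-i\eta^2:1\le i\le1/\eta\}$ and $z_2\in\{z+i\eta^2:0\le i<1/\eta\}$ so that each interval $(z_h,z_h+\eta^2]$ contains at most $\eta n_2$ entries of $u$. The pigeonhole principle permits this.
3. Return $T_h=\{j:u_j\le z_h\}$ for $h=1,2$, and the weight determined by $\theta|T_1|+(1-\theta)|T_2|=s$.

**Filtering, for settings (B) and (C).**

1. Start with all columns in $T$.
2. Compute $\hat\ell(\mathbf 1_T)$. In (B), put $z=\mu$. In (C), let $z$ be the $\lceil s/2\rceil$-th smallest estimated score in $T$.
3. If more than $\eta n_2$ columns of $T$ have estimated score above $z+\eta$, delete them and return to step 2. Otherwise return $T_1=T_2=T$ and $\theta=1$.

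### D. Details for the Low-Rank Denoiser

For a Lipschitz function $f$ on $[0,\infty)$ with $f(0)=0$, let $f[Y]$ replace each singular value $\sigma_i(Y)$ by $\sqrt{n_2}f(\sigma_i(Y)/\sqrt{n_2})$. This map has the same Lipschitz constant as $f$ in Frobenius norm. To see this, apply the odd extension of $f$ to the symmetric dilation of $Y$.

We use the denoisers

$$\mathcal D(Y)=Y-\tau\Big(\theta f_1[Y_{T_1}/\tau]+(1-\theta)f_2[Y_{T_2}/\tau]\Big). \tag{6}$$

Here $f_1,f_2$ range over a finite family $\mathcal F$ of piecewise linear functions, and $\tau$ ranges over a finite grid. Neither collection grows with $n$.

### E. Overall Algorithm

If $\sigma$ is below a small positive constant, we first add independent noise to bring it to that constant. We reserve $\zeta n$ measurements for Lemma 1 and another $\zeta n$ for validation.

The remaining $m_0$ measurements are rescaled so that their operator $\mathcal A_0$ has entry variance $1/m_0$. Call them $y_0$. Their limiting sampling ratio and noise variance are
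$$\alpha_0=\alpha-2\zeta,\qquad \sigma_0^2=\sigma^2\alpha/\alpha_0.$$

A validation batch $(\mathcal A',y')$ of size $m'$ defines
$$V(M)=\frac m{m'}\|y'-\mathcal A'(M)\|^2-m\sigma^2.$$
For $M$ independent of the batch,

$$V(M)+m\sigma^2\sim\big(\|M-X\|_F^2+m\sigma^2\big)\chi^2_{m'}/m'. \tag{7}$$

**Algorithm 1.**

1. Run the support module. Split the validation data into $J+1$ equal batches. Set $X^0=0$ and $z^0=y_0$.
2. For $t=0,\dots,J-1$, put $R^t=X^t+\mathcal A_0^T(z^t)$. With a fresh batch, choose the denoiser $\mathcal D$ in (6) that minimizes $V(\mathcal D(R^t))$. Update
$$X^{t+1}=\mathcal D(R^t),\qquad z^{t+1}=y_0-\mathcal A_0(X^{t+1})+b_tz^t,$$
$$b_t=\frac{n\big(V(X^{t+1})+V(R^t)-\|X^{t+1}-R^t\|_F^2\big)}{2m_0V(R^t)}.$$
3. Return the iterate $\hat X$ among $X^0,\dots,X^J$ that minimizes $V$ on the last batch.

For fixed constants, this takes $O(mn)$ arithmetic operations and a bounded number of singular value decompositions.

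## III. Asymptotic Performance Analysis

### A. Preliminaries

Let $\operatorname{rk}_\varepsilon(T)$ count the singular values of $\bar X_T$ above $\sqrt\varepsilon$. Then $X_T$ is within squared Frobenius distance $\varepsilon n$ of a matrix of this rank.

Let $c_1=c_1(\beta)\le\min(1/4,\beta/20)$ be the constant in Lemma 4, and set $c_0=c_1/(2\max(1,\beta))$. For sizes $s_1,s_2$ and ranks $r_1,r_2$, write
$$\bar s=\theta s_1+(1-\theta)s_2,\qquad \bar r=\theta r_1+(1-\theta)r_2.$$

**Definition 1.** Let $T_1\subseteq T_2$, $s_h=|T_h|$ and $r_h=\operatorname{rk}_\varepsilon(T_h)$. The triple $(T_1,T_2,\theta)$ is an *$\varepsilon$-certificate* for $X$ if both of the following hold:

- $\kappa(\bar s,\bar r)\ge\kappa(s,r)-\varepsilon n$.
- Either $T_1=T_2$, or $r_2\le c_1n_2$ and $s_2\ge3n_2/4$.

Neither set has to be close to $\mathcal I$.

### B. Output of the Support Module

**Lemma 2.** Under Assumption 1, for every $\varepsilon,\zeta>0$ the constants can be chosen so that the support module uses at most $\zeta n$ measurements and returns an $\varepsilon$-certificate w.h.p.

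**Corollary 1 (Outlier identification).** In setting (B), let $Q$ project onto the orthogonal complement of the column space of $X_{\mathcal I}$. Suppose that $Q\bar X_{\mathcal I^c}$ has $k-o(n_2)$ singular values above a fixed positive constant. Then, for every $\varepsilon>0$, suitable constants give $|T\triangle\mathcal I|\le\varepsilon n_2$ w.h.p.

*Proofs.* See Appendices A.2–A.4.

### C. Transfer Function of the Low-Rank Denoiser

We first analyze an auxiliary denoiser, which the algorithm does not compute.

Let $M\in\mathbb R^{n_1\times s'}$ have rank at most $r'\le\min(n_1,s')$, where $s'\le n_2$. Put $Y=M+Z$ and $\nu=s'-r'$. Tilt the invariant distribution on rank-$\nu$ orthogonal projectors $N$ of $\mathbb R^{s'}$ by the weight $\exp(-\|YN\|_F^2/4)$, and denote the resulting average by $\langle\cdot\rangle$. Define

$$F(Y)=Y\langle N\rangle,\qquad \Xi=\sum_{i\le r'}\frac{n_2}{n_2+\sigma_i(M)^2}. \tag{8}$$

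The estimate $Y-F$ has error $Z-F$. The quantity $\Xi$ is a soft count of the singular values that are not far above the noise.

**Lemma 3 (One block).** For all large $n$, the following hold, with $c,C$ depending only on $\beta$.

1. Put $\Lambda=c\nu\Xi$ if $r'\le n_1/10$, and $\Lambda=0$ otherwise. Then
$$\mathbb E\|Z-F\|_F^2\le n_1s'-\kappa(s',r')-\Lambda+Cn_2^{3/2}.$$
2. We have $\mathbb E\|F\|_F^2\le2n_1\nu+Cn_2^{3/2}$. If $\Pi$ is a rank-$r'$ orthogonal projector with $M\Pi=M$, then $\mathbb E\|F\Pi\|_F^2\le Cn_2\Xi$.
3. For every $\varepsilon>0$ there is a finite piecewise linear family $\mathcal F$, depending only on $\varepsilon$ and $\beta$, such that
$$\mathbb E\min_{f\in\mathcal F}\|F(Y)-f[Y]\|_F^2\le\varepsilon n+o(n)$$
uniformly in $M,s',r'$.

For two blocks, put $\nu_h=s_h-r_h$, $\Delta r=r_2-r_1$ and $\Delta\nu=\nu_2-\nu_1$. Direct expansion gives

$$\theta\kappa(s_1,r_1)+(1-\theta)\kappa(s_2,r_2)=\kappa(\bar s,\bar r)-\theta(1-\theta)\Delta r\,\Delta\nu. \tag{9}$$

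Averaging the two leading risk bounds can therefore miss the target by order $n$. The next lemma recovers this loss. Either the two denoisers disagree enough for mixing to help, or the remainder $\Lambda$ is large.

**Lemma 4 (Two nested blocks).** There is $c_1(\beta)>0$ with the following property for all large $n$. Let $M\in\mathbb R^{n_1\times n_2}$ and $T_1\subseteq T_2$, with $\operatorname{rank}M_{T_h}\le r_h\le s_h=|T_h|$. Suppose $r_1\le r_2\le c_1n_2$ and $s_2\ge3n_2/4$. Let $F_h$ be (8) for the block $(M+Z)_{T_h}$ and rank $r_h$. Then, for every $\theta\in[0,1]$,

$$\mathbb E\|Z-\theta F_1-(1-\theta)F_2\|_F^2\le n-\kappa(\bar s,\bar r)+Cn_2^{3/2}.$$

**Theorem 1 (Transfer function).** Fix $\varepsilon>0$ and $0<v_-<v_+$. There are a finite family $\mathcal F$, a finite grid and $\varepsilon_1>0$ such that the following holds for all large $n$. If $(T_1,T_2,\theta)$ is an $\varepsilon_1$-certificate for $X$, then the denoisers (6) satisfy

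$$\min_{\mathcal D}\frac1n\mathbb E\|\mathcal D(X+\sqrt vZ)-X\|_F^2\le(\alpha_*+\varepsilon)v\qquad\text{for all }v\in[v_-,v_+].$$

*Proofs.* See Appendix B.

### D. SE for the Overall Algorithm

The support module does not use $(\mathcal A_0,y_0)$, so we may condition on $X$ and on its output.

**Lemma 5 (State evolution).** Every deterministic sequence $(X,T_1,T_2,\theta)$ with $\|X\|_F^2\le n$ has a subsequence along which $\|X\|_F^2/n$ converges and
$$\phi(v)=\lim\min_{\mathcal D}\frac1n\mathbb E\|\mathcal D(X+\sqrt vZ)-X\|_F^2$$
exists. Define

$$v_0=\sigma_0^2+\lim\frac{\|X\|_F^2}{m_0},\qquad v_{t+1}=\sigma_0^2+\frac{\phi(v_t)}{\alpha_0}. \tag{10}$$

The subsequence can be chosen so that, whenever $v_0,\dots,v_t>\sigma_0^2$, we have $\|X^{t+1}-X\|_F^2/n\to\phi(v_t)$ in probability.

*Proof.* See Appendix C.1.

## IV. Convergence Analysis of State Evolution

Put
$$\mathsf K(\alpha)=\frac{\alpha\alpha_*}{\alpha-\alpha_*}\quad\text{for }\alpha>\alpha_*,$$
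and $\mathsf K(\alpha)=\infty$ otherwise. For $\alpha>\alpha_*$, least squares on a known $d$-dimensional subspace has limiting MSE $\mathsf K(\alpha)\sigma^2$ per entry.

### A. Necessary Condition for Stable Recovery

**Lemma 6.** Let $K'<\mathsf K(\alpha)$. For every sufficiently small $\sigma>0$, all large $n$ and every estimator, there is $X\in\mathcal X$ such that
$$\mathbb P\big(\|\hat X-X\|_F^2>K'\sigma^2n\big)\ge1/2.$$
The matrix can be chosen to obey the leverage bound in (B) with $\mu=\beta\gamma/(1-\rho)$.

*Proof.* See Appendix C.2.

In particular, no estimator has bounded noise sensitivity on $\mathcal X$ when $\alpha\le\alpha_*$.

### B. Sufficient Condition for Global Convergence

**Theorem 2 (Recovery at the degrees-of-freedom limit).** Suppose Assumption 1 holds and $\alpha>\alpha_*$. For every $\sigma\ge0$ and $\varepsilon>0$, the constants in Algorithm 1 can be chosen so that, w.h.p.,

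$$\frac1n\|\hat X-X\|_F^2\le\frac{\alpha\alpha_*}{\alpha-\alpha_*}\sigma^2+\varepsilon.$$

The same constants work for every sequence of signals satisfying the chosen part of Assumption 1.

**Remark 2.** For $\sigma=0$, the theorem also covers the partial Haar operators of [1], with a polynomial preprocessing cost. Multiplying such an operator and its measurements on the left by the square root of an independent, suitably scaled Wishart matrix produces the Gaussian model.

### C. Proof of Theorem 2

Choose the added noise, $\zeta$ and $\varepsilon'>0$ so small that $\varrho=(\alpha_*+\varepsilon')/\alpha_0<1$ and

$$(\alpha_*+\varepsilon')v_\infty\le\mathsf K(\alpha)\sigma^2+\varepsilon/3,\qquad v_\infty=\frac{\sigma_0^2}{1-\varrho}.$$

Here $\sigma$ denotes the original noise level. Apply Theorem 1 with $\varepsilon'$, $v_-=\sigma_0^2$ and $v_+=v_\infty+1/\alpha_0$. This fixes the denoiser family and $\varepsilon_1$. Then apply Lemma 2 to obtain an $\varepsilon_1$-certificate w.h.p. Finally, choose $J$ with $\varrho^J\le\varepsilon/3$.

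Suppose the conclusion fails. After conditioning, there is a deterministic sequence of signals and valid certificates whose failure probability stays bounded away from zero. Pass to the subsequence of Lemma 5.

By Theorem 1 and induction in (10),
$$v_-\le v_t\le v_\infty+\varrho^t/\alpha_0.$$
If $v_t=\sigma_0^2$ for some $t<J$, the first such iterate has normalized error tending to zero. Otherwise, the normalized error of $X^J$ tends to

$$\phi(v_{J-1})\le(\alpha_*+\varepsilon')v_\infty+\varrho^J\le\mathsf K(\alpha)\sigma^2+2\varepsilon/3.$$

By (7), the last validation step loses only $o_{\mathbb P}(1)$ in normalized error. This is a contradiction. ∎

## V. Conclusions

For column outliers, the unknown support costs no measurements at leading order under Assumption 1. For sufficiently small constant rank and outlier fractions, this holds for every signal, and both the stable recovery threshold and the noise sensitivity are optimal.

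The guarantee is recovery to arbitrary fixed accuracy, rather than exact recovery at finite size. The constants grow rapidly with the required accuracy, and we report no numerical experiments. We do not know how far setting (A) extends, or whether some restriction on the fractions is computationally necessary.

## Appendix A: Proofs Related to the Algorithm Design

### A.1. Proof of Lemma 1

**Noisy copies of $X$.** Take a batch of $m'\asymp n$ measurements. Multiply each by $\sqrt m$ to obtain $\tilde y_i=\langle G_i,X\rangle+\sqrt m\,w_i$, where $G_i$ is standard Gaussian. Set
$$B=\frac1{m'}\sum_i\tilde y_iG_i.$$

Decompose each $G_i$ along $X/\|X\|_F$ and its orthogonal complement, using any direction if $X=0$. The parallel coefficient of $B$ is $\|X\|_F+O_{\mathbb P}(1)$. Given $\tilde y$, the perpendicular part is isotropic Gaussian with standard deviation
$$\|\tilde y\|/m'=\tau+O_{\mathbb P}(n^{-1/2}),\qquad \tau^2=(\|X\|_F^2+m\sigma^2)/m'=O(1).$$
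Hence

$$B=X+\tau Z+E,\qquad \|E\|_F=O_{\mathbb P}(1). \tag{11}$$

Disjoint batches give independent copies.

**Removing large directions.** Use half the budget for one copy $B_0$. Let $I-P$ project onto its left singular vectors with singular values above $R\sqrt{n_2}$. For a sufficiently large constant $R$, (11) gives, w.h.p.,
$$\operatorname{rank}(I-P)\le\delta n_2/3,\qquad \|P\bar X\|\le R',$$
with $R'$ constant.

Put $\Omega=\operatorname{diag}(\omega)$ and $\varphi(x)=x/(x+\lambda)$. The scores are the diagonal of $\varphi(\Omega^{1/2}\bar X^T\bar X\Omega^{1/2})$. By the resolvent identity, replacing $\bar X$ by $P\bar X$ changes this matrix by a matrix of rank at most $\operatorname{rank}(I-P)$ and norm at most one. Its diagonal thus changes by at most $\delta n_2/3$ in $\ell_1$ norm.

**Estimating a polynomial.** Approximate $\varphi$ within $\delta/3$ by a polynomial on $[0,R'^2]$. In each monomial, replace every occurrence of $P\bar X$ by a different copy $PB_i/\sqrt{n_2}$. Use fresh copies for each query. Their total number is bounded, so the other half of the budget provides batches of size $\asymp n$.

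The terms $E$ in (11) change each product by $o_{\mathbb P}(1)$ in operator norm. Expand what remains. In a term containing a Gaussian factor, each diagonal entry has the form $a^TZb/\sqrt{n_2}$. The vectors $a,b$ are independent of this $Z$, and $\mathbb E\|a\|^2\|b\|^2=O(1)$. The expected $\ell_1$ norm of that term's diagonal is therefore $O(\sqrt{n_2})$.

Take the diagonal of the estimated polynomial and clip its entries to $[0,1]$. ∎

### A.2. Proof of Lemma 2 in Setting (A)

**Step 1: convergence of balancing.** Write $\ell(u)$ for the scores at weights $e^{-Ku}$, and let $\Gamma=\varphi(\Omega^{1/2}\bar X^T\bar X\Omega^{1/2})$. Differentiating (3) shows that the Jacobian of $\ell$ is $-KH$, where
$$H_{ij}=\delta_{ij}\Gamma_{jj}-\Gamma_{ij}^2.$$
Since $0\preceq\Gamma\preceq I$, we have $\sum_i\Gamma_{ij}^2\le\Gamma_{jj}$. Diagonal dominance gives $H\succeq0$, and the Schur product theorem gives $H\preceq I$.

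The exact version of (5) is therefore a contraction of $[0,1]^{n_2}$ with factor $K/(K+1)$. Each estimated score vector has Euclidean error at most $\sqrt{\delta n_2}$. After $J'$ updates, the distance to the fixed point is at most
$$\big((K/(K+1))^{J'}+\sqrt\delta\big)\sqrt{n_2}.$$
The map $u\mapsto u-\ell(u)$ is $(K+1)$-Lipschitz. For any fixed $K$, we can thus choose $J'$ and $\delta$ so that

$$\|u-\ell(u)\|_1\le\eta n_2. \tag{12}$$

**Step 2: ranks of the level sets.** Since $\|\bar X\|_F^2\le n_1$, we have $\bar X\bar X^T\preceq R^2I+E$, where $R^2=2\beta/\eta$, $E\succeq0$ and $\operatorname{rank}E\le\eta n_2$. Choose $K$ so that $(1+R^2)e^{-K\eta^2}\le\eta^2$.

For $h=1,2$, put $T^+=\{j:u_j\le z_h+\eta^2\}$. Then

$$A:=\sum_{j\in T^+}\omega_jx_jx_j^T\succeq e^{-Kz_h}\bar X_{T_h}\bar X_{T_h}^T,$$

$$B:=\lambda I+\sum_{j\notin T^+}\omega_jx_jx_j^T\preceq e^{-K(z_h+\eta^2)}\big((1+R^2)I+E\big).$$

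The scores on $T^+$ sum to $\operatorname{tr}A(A+B)^{-1}$. This expression increases with $A$ and decreases with $B$. A positive semidefinite perturbation of $B$ lowers it by at most the rank of the perturbation. Consequently,

$$\sum_{j\in T^+}\ell_j(u)\ge\sum_i\frac{\sigma_i(\bar X_{T_h})^2}{\sigma_i(\bar X_{T_h})^2+\eta^2}-\eta n_2\ge\operatorname{rk}_\eta(T_h)-2\eta n_2.$$

Using (12) and $|T^+\setminus T_h|\le\eta n_2$, we obtain

$$\operatorname{rk}_\eta(T_h)\le u(T_h)+4\eta n_2. \tag{13}$$

**Step 3: comparison with the clean set.** The set $T_1$ contains fewer than $s$ columns, and they have the smallest values of $u$. Hence

$$u(\mathcal I)\ge u(T_1)+(s-|T_1|)z_1,$$

$$\theta u(T_1)+(1-\theta)u(T_2)\le u(T_1)+(s-|T_1|)z_2.$$

Now $z_2-z_1\le2\eta$, and $u(\mathcal I)\le r+\eta n_2$ by (4) and (12). For $\eta\le\varepsilon$, (13) gives $\bar r\le r+7\eta n_2$, while $\bar s=s$. Thus
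$$\kappa(\bar s,\bar r)\ge\kappa(s,r)-C\eta n.$$
Finally, $r_2\le\operatorname{rank}X\le r+k\le c_1n_2$ and $s_2\ge s\ge3n_2/4$. Taking $\eta$ small proves the claim. ∎

### A.3. Proof of Lemma 2 in Setting (B) and of Corollary 1

Take $\lambda=\eta^2$. The filter makes at most $1/\eta$ deletion rounds.

**Few clean columns are deleted.** Let $p_j(U)$ be the $j$-th diagonal entry of the projector onto the row space of $X_U$. Suppose $e$ clean columns have been deleted so far. For $j\in T\cap\mathcal I$,
$$\ell_j(\mathbf 1_T)\le p_j(T\cap\mathcal I).$$
The differences $p_j(T\cap\mathcal I)-p_j(\mathcal I)$ are nonnegative, and their sum is

$$\operatorname{rank}X_{T\cap\mathcal I}-\operatorname{rank}X_{\mathcal I}+\sum_{j\in\mathcal I\setminus T}p_j(\mathcal I)\le e.$$

For large $n$, it follows that
$$\sum_{j\in T\cap\mathcal I}(\hat\ell_j-\mu)_+\le e+2\delta n_2.$$
One round therefore multiplies $e+2\delta n_2$ by at most $1+1/\eta$. Choose $\delta\le\eta$ so small that $e\le\eta n_2$ throughout.

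**The final set is a certificate.** Put $U=T\setminus\mathcal I$ and $h=|U|\le k$. The stopping rule gives

$$\sum_{j\in U}\ell_j(\mathbf 1_T)\le\mu h+3\eta n_2. \tag{14}$$

The sum of all scores is $\sum_i\varphi(\sigma_i(\bar X_T)^2)$. Together with (4), this gives
$$\operatorname{rk}_\eta(T)\le r+\mu h+4\eta n_2.$$
Also $|T|\ge s+h-\eta n_2$. For $\eta\le\varepsilon$,

$$\kappa(|T|,\operatorname{rk}_\varepsilon(T))\ge(n_1-r-\mu h)\big(s-r+(1-\mu)h\big)-C\eta n.$$

The product on the right equals
$$\kappa(s,r)+h\big[(1-\mu)(n_1-r-\mu h)-\mu(s-r)\big].$$
By (2) and $h\le k$, this is at least $\kappa(s,r)-o(n)$. Lemma 2 follows.

**Identification.** For $B\succ0$ and an orthogonal projector $Q$, block inversion gives

$$B^{-1}\succeq Q(QBQ)^+Q. \tag{15}$$

With $Q$ as in Corollary 1, the left side of (14) is therefore at least $\sum_i\varphi(\sigma_i(Q\bar X_U)^2)$. By interlacing, this is at least $(1-C\eta^2)h-o(n_2)$. Since $\mu<1$, we get $h\le C\eta n_2$. ∎

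### A.4. Proof of Lemma 2 in Setting (C)

Take $\lambda=\varepsilon$. Constants in this proof may depend on $\lambda$ and the bound on $\|\Sigma\|$.

**Expected scores.** Fix a deterministic set $T$, and put
$$G_T=(\lambda I+\bar X_T\bar X_T^T)^{-1},\qquad \psi(x)=\frac x{1+x}.$$
For $j\in T$, the Sherman–Morrison formula gives $\ell_j(\mathbf 1_T)=\psi(x_j^TG_{T\setminus j}x_j)$.

Given the other columns, this quadratic form has mean
$$\frac{\operatorname{tr}(\Sigma G_{T\setminus j})}{n_2}+e_j,\qquad e_j=\frac{S_j^TG_{T\setminus j}S_j}{n_2},$$
and variance at most $C(1+e_j)/n_2$.

Changing or deleting one column changes $\operatorname{tr}(\Sigma G_T)/n_2$ by $O(1/n_2)$. By the Efron–Stein inequality, the trace term is within $o(1)$ in $L^1$ of
$$a_T=\mathbb E\operatorname{tr}(\Sigma G_T)/n_2\le C.$$
Since $|\psi(x)-\psi(x')|\le|x-x'|/(1+x')$, we obtain
$$\mathbb E\ell_j(\mathbf 1_T)=\mathbb E\psi(a_T+e_j)+o(1),$$
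uniformly in $T$ and $j$.

Let $Q$ project onto $\ker\Sigma$. Let $\ell_j^S(T)\in[0,1]$ be the scores (3) of the deterministic matrix $Q\bar X=QS/\sqrt{n_2}$ at weights $\mathbf 1_T$. By $G_{T\setminus j}\succeq G_T$ and (15), we have $e_j\ge\ell_j^S(T)$. Hence

$$\mathbb E\ell_j(\mathbf 1_T)\ge\psi(a_T)+c\,\ell_j^S(T)-o(1). \tag{16}$$

For clean columns, $e_j=0$ and the expected score is $\psi(a_T)+o(1)$.

**Uniform concentration.** Fix signs $\xi_j$ for $j\in T$. The sum $\sum_{j\in T}\xi_j\ell_j(\mathbf 1_T)$ is $C\sqrt{n_2}$-Lipschitz in $\bar X$, because $x^2/(x^2+\lambda)$ is Lipschitz. It is therefore $C$-Lipschitz in the standard Gaussian variables defining $L$.

Gaussian concentration and a union bound over the $3^{n_2}$ signed sets give, w.h.p.,

$$\max_T\|\ell(\mathbf 1_T)-\mathbb E\ell(\mathbf 1_T)\|_1\le n_2^{3/4}. \tag{17}$$

We may thus apply the deterministic estimates above to the sets chosen by the filter.

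**Filtering.** Take $\eta<(1-\rho)/4$ small and $\delta=\eta^3/6$. By Lemma 1 and (17), at each round all but $\eta^2n_2$ estimated scores lie within $\eta/3$ of their expected values.

As long as at most $\eta n_2$ clean columns have been lost, (16) and the formula for clean columns give $|z-\psi(a_T)|\le\eta/2$. The round then deletes at most $\eta^2n_2$ clean columns. By induction, at most $\eta n_2$ are lost in total.

At termination, the stopping rule and (16) give
$$\sum_{j\in T}\ell_j^S(T)\le C\eta n_2.$$
Each singular value of $Q\bar X_T$ above $\sqrt\lambda$ contributes at least $1/2$ to this sum. Since $I-Q$ has rank at most $r$,
$$\operatorname{rk}_\varepsilon(T)\le r+C\eta n_2,\qquad |T|\ge s-\eta n_2.$$
Choosing $\eta$ small after $\lambda$ completes the proof. ∎

## Appendix B: Proofs Related to the Low-Rank Denoiser

### B.1. Useful Lemma

**Lemma 7.** Let $B\succeq0$, and let $x$ have density proportional to $e^{-x^TBx}(1-\|x\|^2)^{-1/2}$ on the unit ball of $\mathbb R^\nu$. With $h=\nu/2$,
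$$\mathbb E\,x^TBx\le h+24\sqrt h.$$

*Proof.* Condition on the direction $e=x/\|x\|$, and put $b=e^TBe$. The claim is immediate if $b\le h+2\sqrt h$. Otherwise, let $D=b-h$.

The variable $g=x^TBx$ has density proportional to $p(g)(b-g)^{-1/2}$ on $(0,b)$, where $p$ is the Gamma density with mean and variance $h$. By Chebyshev's inequality, the normalizing integral is at least $\frac34(2D)^{-1/2}$.

Now integrate $(g-h)_+p(g)(b-g)^{-1/2}$. The interval $[h,h+D/2]$ contributes at most $\sqrt h\,(2/D)^{1/2}$. Since $p$ decreases on $[h,\infty)$,
$$\frac{D^2}8p(h+D/2)\le\int_h^\infty(g-h)p(g)\,dg\le\sqrt h.$$
The remaining interval therefore contributes at most
$$D^2p(h+D/2)(2/D)^{1/2}\le8\sqrt h\,(2/D)^{1/2}.$$
Dividing by the normalizing integral proves the bound. ∎

### B.2. Proof of Lemma 3

If $\nu=0$, then $F=0$ and there is nothing to prove. If $r'=0$, then $F=Y=Z$, and parts 1 and 2 and (21) below are immediate. In Steps 1–4, we assume both integers are positive.

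**Step 1: the risk identity.** Differentiating the tilted average gives
$$\operatorname{div}F=n_1\nu-\tfrac12\big(\langle\|YN\|_F^2\rangle-\|F\|_F^2\big).$$
By Gaussian integration by parts,

$$\mathbb E\|Z-F\|_F^2=n_1s'-2n_1\nu+\mathbb E\langle\|YN\|_F^2\rangle. \tag{18}$$

**Step 2: the tilted energy.** Work in an eigenbasis of $Y^TY$, with eigenvalues $w_1\ge\dots\ge w_{s'}$. Almost every $I-N$ can be written uniquely as $RR^T$, where

$$R=\begin{pmatrix}(I-W^TW)^{1/2}\\W\end{pmatrix},\qquad W\in\mathbb R^{\nu\times r'},\quad\|W\|<1.$$

Before tilting, $W$ has the law of a $\nu\times r'$ block of a Haar orthogonal matrix. Indeed, the orthogonal polar factor of the top block of a Haar frame is independent of its bottom block, whose law is right invariant.

A $p\times q$ block of a Haar matrix of order $s'\ge p+q$ has density proportional to $\det(I-W^TW)^{(s'-p-q-1)/2}$ [20, Ch. 7]. Here the exponent is $-1/2$. Indexing the rows of $W$ by $j>r'$, we have

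$$\|YN\|_F^2=\sum_{j>r'}w_j+\sum_{i\le r'<j}(w_i-w_j)W_{ji}^2. \tag{19}$$

Condition on all columns of $W$ except the $i$-th. Write that column as $(I-W_{-i}W_{-i}^T)^{1/2}x$. The conditional law of $x$ is of the form in Lemma 7. Hence

$$\Big\langle\sum_{j>r'}(w_i-w_j)W_{ji}^2\Big\rangle\le2\nu+70\sqrt\nu. \tag{20}$$

By sign symmetry, $\langle N\rangle$ is diagonal, with entries $q_i\in[0,1]$. The logarithm of the normalizing integral is symmetric and convex in $w$, with gradient $-q/4$. Thus the $q_i$ are ordered oppositely to the $w_i$.

For $i\le r'$, we have $q_i=\langle\sum_jW_{ji}^2\rangle$. Weyl's inequality gives $w_{r'+1}\le\|Z\|^2$, so (20) implies

$$w_iq_i\le H:=\|Z\|^2+72n_2\quad\text{for every }i. \tag{21}$$

**Step 3: the spectral tail.** Rotate the rows so that $M$ is supported on the first $r'$ of them. Then rotate the columns using only those rows of $Y$. This puts $Y$ in the form
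$$\begin{pmatrix}B&0\\G_1&G_2\end{pmatrix},$$
where $B$ is $r'\times r'$, and $G_1,G_2$ are standard Gaussian and independent of each other and of $B$.

Projecting onto the span of the first $r'$ columns gives a rank-$r'$ approximation. Averaging its error over $G_2$ yields

$$\mathbb E\sum_{j>r'}w_j\le(n_1-r')\nu-\nu\,\mathbb E\operatorname{tr}\big[G_1^TG_1(B^TB+G_1^TG_1)^{-1}\big]. \tag{22}$$

The trace is nonnegative. If $r'\le n_1/10$, standard Gaussian singular value bounds give $G_1^TG_1\succeq(n_1/4)I$ and $\|Z\|\le C\sqrt{n_2}$ with probability at least $1/2$. On this event, $\sigma_i(B)\le\sigma_i(M)+C\sqrt{n_2}$, and the trace is at least
$$\sum_{i\le r'}\frac{n_1/4}{n_1/4+\sigma_i(B)^2}\ge c\,\Xi.$$

Combining (19), (20) and (22),

$$\mathbb E\langle\|YN\|_F^2\rangle\le(n_1+r')\nu-\Lambda+Cn_2^{3/2}. \tag{23}$$

Together with (18), this proves part 1.

**Step 4: the signal directions.** The first bound in part 2 follows from (23) and Jensen's inequality.

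By (21), $\|F\|\le\sqrt H$ and $\|FY^T\|\le H$. Hence $\|FM^T\|\le2H$. Choose an orthonormal basis $v_i$ of the range of $\Pi$ consisting of right singular vectors of $M$. Then
$$\big(n_2+\sigma_i(M)^2\big)\|Fv_i\|^2\le n_2H+4H^2.$$
Taking expectations and summing proves the second bound.

**Step 5: singular values do not cluster.** Let $N_J$ count the singular values of $Y/\sqrt{n_2}$ in $J=(x,x+\delta]$, where $x\ge0$. Let $f$ increase linearly from zero to one on $J$ and be constant on either side.

In terms of the normalized singular values $y_i$, the divergence formula of [21] reads

$$\operatorname{div}f[Y]=\sum_i\Big(f'(y_i)+|n_1-s'|\frac{f(y_i)}{y_i}\Big)+\sum_{i<j}\Big(\frac{f(y_i)-f(y_j)}{y_i-y_j}+\frac{f(y_i)+f(y_j)}{y_i+y_j}\Big).$$

All terms are nonnegative. Therefore
$$\frac{\mathbb E N_J(N_J-1)}{2\delta}\le\mathbb E\langle Z,f[Y]\rangle\le n.$$
Changing one column changes $N_J$ by a bounded amount, so $\operatorname{Var}N_J\le Cn_2$. Thus $N_J\le C\sqrt\delta\,n_2$ w.h.p., uniformly in $M$.

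**Step 6: a finite family.** Take $1/\eta$ to be an integer and $\delta=\eta^{12}$. Let $\mathcal F$ consist of the continuous piecewise linear functions that have nodes in $\delta\mathbb Z$, have node values in $\delta\mathbb Z\cap[0,1/\eta]$, and vanish at zero and on $[1/\eta+\delta,\infty)$.

Extend the values $q_i$ to a nonincreasing function $q:[0,\infty)\to[0,1]$ of the normalized singular value. Choose $f\in\mathcal F$ by rounding $xq(x)$ down at the nodes up to $1/\eta$. There are three cases:

- On a grid interval in $[0,1/\eta]$ where $q$ drops by at most $\eta^2$, we have $|f(x)-xq(x)|\le3\eta$.
- There are at most $\eta^{-2}+1$ other grid intervals in $[0,1/\eta+\delta]$. On these, the error is at most $2/\eta$.
- At larger singular values, the error is at most $C\eta$ by (21), provided $\|Z\|\le C\sqrt{n_2}$.

Step 5 now gives, w.h.p.,
$$\|F-f[Y]\|_F^2\le Cn(\eta^2+\eta^{-4}\sqrt\delta)\le C\eta^2n.$$
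On the exceptional event, choose $f=0$ and use $\|F\|_F^2\le n_2H$. Its contribution to the expectation is $o(n)$. This proves part 3. ∎

### B.3. Proof of Lemma 4

Let $\Lambda_1$ and $\Xi_1$ belong to the first block, and put $D=\mathbb E\|F_1-F_2\|_F^2$. Expanding the square and using Lemma 3 and (9),

$$\mathbb E\|Z-\theta F_1-(1-\theta)F_2\|_F^2\le n-\kappa(\bar s,\bar r)+\theta(1-\theta)(\Delta r\,\Delta\nu-D)-\theta\Lambda_1+Cn_2^{3/2}.$$

It suffices to prove

$$D+\Lambda_1\ge\Delta r\,\Delta\nu. \tag{24}$$

This is immediate if $\Delta\nu\le0$, so suppose $\Delta\nu>0$.

Choose nested spaces $\mathcal N_h\subseteq\ker M\cap\mathbb R^{T_h}$ of dimensions $\nu_h$. Let $P$ project onto the orthogonal complement of $\mathcal N_1$ in $\mathcal N_2$. Its rank is $\Delta\nu$.

Right rotations within $\mathcal N_2$ preserve the law of $Z-F_2$. Its expected energy is thus the same in every direction of that space. Since $\nu_2\ge n_2/2$, part 1 of Lemma 3 gives

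$$\mathbb E\|(Z-F_2)P\|_F^2\le\frac{\Delta\nu}{\nu_2}\big(r_2(n_1+n_2)+Cn_2^{3/2}\big)\le\frac{n_1\Delta\nu}{16}$$

when $c_1$ is small. Now use
$$ZP=(Z-F_2)P+(F_2-F_1)P+F_1P$$
and $\mathbb E\|ZP\|_F^2=n_1\Delta\nu$. The Cauchy–Schwarz inequality yields

$$D+\mathbb E\|F_1P\|_F^2\ge n_1\Delta\nu/4. \tag{25}$$

If $\nu_1<n_2/100$, then $\Delta\nu\ge0.49n_2$. Part 2 of Lemma 3 gives $\mathbb E\|F_1\|_F^2\le n_1\Delta\nu/8$, so $D\ge n_1\Delta\nu/8$.

If $\nu_1\ge n_2/100$, let $\Pi$ project onto the orthogonal complement of $\mathcal N_1$ in $\mathbb R^{T_1}$. Then $F_1P=F_1\Pi P$. Part 2 of Lemma 3 gives
$$\mathbb E\|F_1P\|_F^2\le Cn_2\Xi_1\le C\Lambda_1.$$

In both cases, (25) implies $D+\Lambda_1\ge cn_1\Delta\nu$, where $c$ depends only on $\beta$. Since $\Delta r\le c_1n_2$, a sufficiently small $c_1$ gives (24). ∎

### B.4. Proof of Theorem 1

First construct an exactly structured matrix $X'$. Replace $X_{T_1}$ by its best rank-$r_1$ approximation. Then project all columns in $T_2$ onto the leading $r_2$-dimensional left singular space of the original block $X_{T_2}$. We have
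$$\operatorname{rank}X'_{T_h}\le r_h,\qquad \|X-X'\|_F\le2\sqrt{\varepsilon_1n}.$$

Put $\tau=\sqrt v$. Apply Lemma 4 to $X'/\tau$, or Lemma 3 if $T_1=T_2$. The auxiliary mixture has risk at most $d+\varepsilon_1n+o(n)$.

By part 3 of Lemma 3, its root risk increases by an arbitrarily small multiple of $\sqrt n$ when each $F_h$ is replaced by its best approximation from a suitable finite family $\mathcal F$. These approximations may depend on $Z$.

For each fixed pair $(f_1,f_2)$, the error norm is a uniformly Lipschitz function of $Z$, so it has bounded variance. There are only finitely many pairs. Hence one deterministic pair achieves the same root-risk bound, up to $O(1)$.

Let $L_0$ be the largest Lipschitz constant in $\mathcal F$. Replacing $X'$ by $X$ changes the root risk, in units of $\tau$, by at most $2L_0\sqrt{\varepsilon_1n/v_-}$. A relative change $\delta$ in the noise level changes it by at most $(1+L_0)\delta\sqrt n$.

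Choose $\mathcal F$ first, and then take $\varepsilon_1$ and the grid spacing sufficiently small. ∎

## Appendix C: Proofs Related to the Convergence Analysis

### C.1. Proof of Lemma 5

We use the following result of [19, Sec. 7]. Consider the iteration in Algorithm 1 with deterministic, uniformly Lipschitz denoisers $\mathcal D_t$ and coefficients
$$b_t=m_0^{-1}\mathbb E\operatorname{div}\mathcal D_t(X+\sqrt{v_t}Z).$$
Assume that the normalized squared norms of the signal and noise converge. Assume also that
$$n^{-1}\mathbb E\langle X,\mathcal D_t(X+G)\rangle,\qquad n^{-1}\mathbb E\langle\mathcal D_t(X+G),\mathcal D_{t'}(X+G')\rangle$$
converge whenever $(G,G')$ has i.i.d. centered jointly Gaussian entry pairs with a fixed covariance.

Let $v_t$ follow (10), with the limiting risk of $\mathcal D_t$ in place of $\phi$. If $v_0,\dots,v_t>\sigma_0^2$, then
$$\Psi_n(R^t,X)-\mathbb E\Psi_n(X+\sqrt{v_t}Z,X)\to0$$
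in probability for uniformly pseudo-Lipschitz $\Psi_n$. This includes normalized inner products of the Lipschitz maps used here.

For our finite family, the required expectations are locally bounded and equicontinuous in the covariance. The Arzelà–Ascoli theorem gives a subsequence on which all of them converge. After conditioning on the noise, the cited result applies to each of the finitely many possible sequences of denoisers.

We now argue by induction on $t$. By (7), validation selects w.h.p. a denoiser whose limiting risk is $\phi(v_t)$. Gaussian integration by parts gives
$$v_t\,\mathbb E\operatorname{div}\mathcal D(X+\sqrt{v_t}Z)=\mathbb E\langle\mathcal D(X+\sqrt{v_t}Z)-X,\sqrt{v_t}Z\rangle.$$
By polarization and (7), the coefficient computed in Algorithm 1 differs from the deterministic coefficient by $o_{\mathbb P}(1)$.

The operator $\mathcal A_0$ has bounded norm w.h.p., and the denoisers are uniformly Lipschitz. These coefficient errors therefore change the iterates by $o_{\mathbb P}(\sqrt n)$ over a bounded number of steps. This completes the induction. ∎

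### C.2. Proof of Lemma 6

**A nearly linear family.** Partition the first $s$ columns into blocks after row $r$ and column $r$. Let $X_0$ equal $(\sqrt{n_2}/2)I_r$ on block $(1,1)$ and vanish elsewhere.

There are exactly $d$ entries of the full matrix outside block $(2,2)$. Let $\Theta$ have i.i.d. $\mathcal N(0,v)$ values in these entries and zeros in that block, where $v=\sigma^{3/2}$.

W.h.p., the blocks of $\Theta$ have operator norm at most $C\sqrt{vn_2}$, and $\|\Theta\|_F^2\le2vn$. On this event, let $\Delta$ be supported on block $(2,2)$, with
$$\Delta_{22}=\Theta_{21}\big(\tfrac12\sqrt{n_2}I_r+\Theta_{11}\big)^{-1}\Theta_{12}.$$
Otherwise put $\Delta=0$.

For small $\sigma$, the matrix $X=X_0+\Theta+\Delta$ belongs to $\mathcal X$ w.h.p., and $\|\Delta\|_F^2\le Cv^2n$. Let $\mathbb P$ be the joint law of $(\Theta,\mathcal A,y)$, and let $\mathbb Q$ be the law obtained by omitting $\Delta$. Then

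$$\operatorname{KL}(\mathbb P\|\mathbb Q)=\frac{\mathbb E\|\Delta\|_F^2}{2\sigma^2}\le C\sigma n. \tag{26}$$

**The linear model.** Let $A_d$ consist of the $d$ columns of the measurement matrix that act on $\Theta$. Fix $\eta\in(0,1)$, and put
$$H_\eta=\operatorname{tr}(A_d^TA_d+\eta I)^{-1}.$$
By the Marchenko–Pastur law, $H_\eta/n$ converges in probability to a constant $h_\eta>0$. Moreover, $h_\eta\uparrow\mathsf K(\alpha)$ as $\eta\downarrow0$.

Under $\mathbb Q$, the posterior of $\Theta$ is Gaussian. If $\sqrt\sigma\le\eta$, its covariance dominates $\sigma^2(A_d^TA_d+\eta I)^{-1}$. Anderson's inequality and the lower-tail bound for weighted chi-square sums [22, Lemma 1] show that, for any estimator $\hat\Theta$, the event
$$\mathcal B=\big\{\|\hat\Theta-\Theta\|_F^2\le(1-\eta)\sigma^2H_\eta,\ \ H_\eta\ge nh_\eta/2\big\}$$
has $\mathbb Q$-probability at most $\exp(-\eta^3h_\eta n/8)$.

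**Transfer.** The entropy inequality and (26) give
$$\mathbb P(\mathcal B)\le\frac{C\sigma n+\log2}{\eta^3h_\eta n/8}\le\frac14$$
for small $\sigma$ and large $n$. Choose $\eta$ first, with $(1-\eta)h_\eta>K'$.

An estimate of $X$ yields an estimate of $\Theta$ with no larger error. Its squared error therefore exceeds $K'\sigma^2n$ with average probability at least $3/4-o(1)$. Some $X\in\mathcal X$ has the claimed failure probability.

For the last assertion, rotate the $s$ clean columns by an independent Haar matrix and reveal that matrix to the estimator. This leaves the Gaussian estimation problem unchanged. The clean row space becomes uniform, so its leverage scores have the $\operatorname{Beta}(r/2,(s-r)/2)$ law. By concentration and a union bound, they are all at most $r/s+o(1)$ w.h.p. ∎

## References

[1] Z. He, J. Ma and X. Yuan, "Improved turbo message passing for compressive robust principal component analysis: Algorithm design and asymptotic analysis," arXiv:2412.03106, 2024.

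[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[3] J. Wright, A. Ganesh, K. Min and Y. Ma, "Compressive principal component pursuit," *Inf. Inference*, 2013.

[4] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, 2012.

[5] X. Li and J. Haupt, "Identifying outliers in large matrices via randomized adaptive compressive sampling," *IEEE Trans. Signal Process.*, 2015.

[6] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *J. Complexity*, 1995.

[7] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[8] G. Lerman and T. Zhang, "The sharp phase transition of Tyler's M-estimator for robust subspace recovery," arXiv:2606.06782, 2026.

[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

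[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[11] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *NeurIPS*, 2015.

[12] I. Diakonikolas and D. M. Kane, *Algorithmic High-Dimensional Robust Statistics*. Cambridge Univ. Press, 2023.

[13] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, 2017.

[14] D. Donoho and M. Gavish, "Minimax risk of matrix denoising by singular value thresholding," *Ann. Statist.*, 2014.

[15] Z. He, Q. Chen, J. Ma, H. Zhang and X. Yuan, "Extensive-rank matrix denoising under i.i.d. non-Gaussian noise," arXiv:2611.29179, 2026.

[16] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.

[17] D. L. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, 2013.

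[18] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *Proc. Natl. Acad. Sci.*, 2018.

[19] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[20] M. L. Eaton, *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

[21] E. J. Candès, C. A. Sing-Long and J. D. Trzasko, "Unbiased risk estimates for singular value thresholding and spectral estimators," *IEEE Trans. Signal Process.*, 2013.

[22] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
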